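# The Minimax Rate of Distribution Learning under Local Metric Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a probability distribution in the Wasserstein distance from $n$ users protected by local metric privacy, known for location data as geo-indistinguishability. We show that the minimax risk is governed by the number of pairs in a packing of the space whose distance is at most twice the privacy radius $1/\varepsilon$. On every compact metric space of radius at most $1/\varepsilon$, the risk equals $\inf_h\{h+(N(h)-1)/(\varepsilon\sqrt n)\}$ up to universal constants, where $N$ is the packing number. On every doubling space, we determine the risk for all $n$ and $\varepsilon$, up to factors depending only on the doubling constant. The same rates hold for the worst-case excess risk of learning with losses that are Lipschitz in the data. The lower bounds allow arbitrary interaction, and the upper bounds use none. In the plane, the optimal rate is $n^{-1/6}$, whereas no estimator based on the planar Laplace mechanism can beat $n^{-1/8}$.

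## 1 Introduction

Many sensitive records, such as locations and word embeddings, come with a natural distance. Metric privacy [1] requires two records at distance $\rho$ to produce reports whose likelihoods differ by a factor of at most $e^{\varepsilon\rho}$. Its local version is a standard protection for locations [2] and is also used for text [3]. The usual implementation adds noise with density proportional to $e^{-\varepsilon\|w\|}$. This Laplace mechanism is optimal in several senses when the aim is to recover a single record [4], [5]. A data collector, however, usually wants the distribution of the population, or a model trained on it.

Alvim et al. [6] proposed judging a metric-private mechanism by the Wasserstein error of the reconstructed distribution, and compared mechanisms experimentally. Guarantees are available for fixed mechanisms. Likelihood-based reconstruction is studied in [7], [8]. The empirical distribution of the noisy reports is accurate up to the sampling error plus the noise level [9]. Deconvolution removes this bias, at the rate $n^{-1/5}$ for Laplace noise on the line [10]; see [11] for the multivariate problem.

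Optimal rates over mechanisms are known for special finite spaces. On $N$ equidistant points, metric privacy is ordinary local differential privacy, and error $\alpha$ takes $\Theta(N^2/(\varepsilon\alpha)^2)$ users when $\varepsilon\le1$ [12], [13]. If only points in a common block must be confused, $N^2$ becomes the sum of the squared block sizes [14]. Linear and range queries are treated in [15], and metric privacy with a trusted curator in [16]. To the best of our knowledge, the best achievable Wasserstein rate has remained unknown, even on an interval or a square.

A general space cannot simply be replaced by a finite one. Rounding to a net separates records that are arbitrarily close, and so violates metric privacy. Randomized rounding corresponds to a linear extension of Lipschitz functions. In general metric spaces, such extensions lose a factor that grows with the number of points [17], [18].

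In this paper, we show that the minimax risk is of order

$$
\eta_n+\inf_{h>0}\Big\{h+\frac1\varepsilon\sqrt{\frac{\Pi(h)}{n}}\Big\}.
$$

Here $\eta_n$ is the sampling error without privacy, and $\Pi(h)$ is the largest number of pairs at distance at most $2/\varepsilon$ in an $h$-separated set. The lower bound holds with a universal constant on every compact metric space. The constant in the upper bound depends only on the growth of the space above the scale $1/\varepsilon$. Nothing is assumed below that scale. The main tool is a decomposition of Lipschitz functions into components whose dimensions decay faster than their Lipschitz constants grow, which avoids the loss caused by linear extension. Finally, we specialize to Euclidean data and prove that the Laplace mechanism is polynomially suboptimal in every dimension.

## 2 Overview of the Metric Notions

Let $(\mathcal X,\rho)$ be a compact metric space, fix $\varepsilon>0$, and set $r:=1/\varepsilon$. We write $Pf:=\int f\,dP$. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

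Let $\mathbb L$ be the set of 1-Lipschitz functions and let $\mathbb F:=\{f\in\mathbb L:\|f\|_\infty\le r\}$. By McShane's theorem and truncation, a function of either class on a subset extends to a function of the same class on $\mathcal X$. We use the Wasserstein distance in its Kantorovich–Rubinstein form,

$$
W(P,Q):=\sup_{f\in\mathbb L}\,(Pf-Qf).
$$

With $P_n$ denoting the empirical distribution of $n$ independent samples from $P$, define

$$
\eta_n:=\sup_P\mathbb E\,W(P_n,P).
$$

A set is *$h$-separated* if its distinct points are at distance greater than $h$. The largest size of such a set is $N(h)$. An *$h$-net* is a maximal $h$-separated set, so every point is within $h$ of it. Define

$$
\Pi(h):=\max_{S\ h\text{-separated}}\#\{(x,y)\in S^2:\ 0<\rho(x,y)\le2r\},
$$

$$
\phi_n:=\inf_{h>0}\Big\{h+r\sqrt{\Pi(h)/n}\Big\}. \tag{1}
$$

Since $\Pi(2r)=0$, the infimum may be restricted to $h\le2r$.

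Finally, fix an $r$-net $\mathcal Z$ with $M$ points, called *centers*, and set

$$
\lambda:=\max_{x\in\mathcal X}\sum_{z\in\mathcal Z}e^{-\rho(x,z)/(8r)}\ge1. \tag{2}
$$

If $\mathcal X$ has radius at most $r$, that is, some point is within $r$ of all others, we take that point as the only center. Then $\lambda=1$.

The space is *$\kappa$-doubling* if every ball can be covered by $\kappa$ balls of half its radius. In that case, a ball of radius $2^jr$ contains at most $\kappa^{j+1}$ centers. Hence $\lambda$ is bounded in terms of $\kappa$ alone, uniformly in $\varepsilon$.

## 3 Learning with Metric-Private Data

### 3.1 Local Metric Privacy

Users $1,\dots,n$ hold independent records $X_i\sim P$ and exchange messages with an analyst, possibly over many rounds. The transcript $\omega$ includes all public randomness and all randomness of the analyst. Its likelihood factorizes, with the $i$-th factor collecting the conditional probabilities of the messages of user $i$.

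**Definition 1 (Local Metric Privacy).** In a protocol, the transcript given records $x_1,\dots,x_n$ has density $\prod_i k_i(\omega,x_i)$ with respect to a measure $\mu$ that does not depend on the records. The protocol is $\varepsilon$-metric-private if, for all $i,\omega,x,x'$,

$$
0\le k_i(\omega,x)\le e^{\varepsilon\rho(x,x')}k_i(\omega,x').
$$

The minimax risk of learning the distribution is

$$
R_n:=\inf\ \sup_P\ \mathbb E\,W(\widehat P,P),
$$

where the infimum is over $\varepsilon$-metric-private protocols and estimators $\widehat P(\omega)$.

We also consider expected risk minimization with a bounded loss $\ell$ such that $\ell(\theta,\cdot)\in\mathbb L$ for every model $\theta$. Its worst-case minimax excess risk is

$$
R_n^{L}:=\sup_\ell\ \inf\ \sup_P\ \mathbb E\Big[P\ell(\widehat\theta,\cdot)-\inf_\theta P\ell(\theta,\cdot)\Big].
$$

Here the protocol and the learner $\widehat\theta(\omega)$ may be tailored to $\ell$. As in [9], the risks of a model under $\widehat P$ and $P$ differ by at most $W(\widehat P,P)$. Minimizing the risk under $\widehat P$, to arbitrary precision, therefore gives

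$$
R_n^{L}\le2R_n. \tag{3}
$$

### 3.2 Lower Bound

We start with a version of Assouad's method. Interaction is handled through the orthogonality of the users' scores, as in [19]. For a measure $Q$, write $Qk_i:=\int k_i(\omega,x)\,Q(dx)$.

**Proposition 1.** Let $P_\sigma=P_0+\sum_{j=1}^J\sigma_j\Delta_j$ be a finitely supported probability distribution for every $\sigma\in[-1,1]^J$, and set $d_j:=\sup_{f\in\mathbb L}\Delta_jf$. Fix a protocol and assume the following.

1. For every $\sigma\in\{\pm1\}^J$, some $f\in\mathbb L$ satisfies $\sigma_j\Delta_jf\ge d_j/2$ for all $j$.
2. For all $i,j$ and all $\sigma$ with $|\sigma_j|<1$,
$$
I_{ij}(\sigma):=\int\frac{(\Delta_jk_i)^2}{P_\sigma k_i}\prod_{l\ne i}P_\sigma k_l\,d\mu\le\frac1{16n}.
$$

Then, for the loss $\ell(\theta,x)=P_0\theta-\theta(x)$ with $\theta\in\mathbb L$, every learner has expected excess risk at least $\frac14\sum_jd_j$ under some $P_\sigma$.

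*Proof.* Fix $j$ and all coordinates of $\sigma$ other than $s=\sigma_j$. The transcript has density $m_s=\prod_iP_\sigma k_i$. For $|s|<1$, we have $P_\sigma\ge(1-|s|)|\Delta_j|$. Thus the scores $\xi_i:=\Delta_jk_i/P_\sigma k_i$, with $0/0:=0$, are bounded, and $\partial_sm_s=m_s\sum_i\xi_i$. For $i\ne i'$,

$$
\int\xi_i\xi_{i'}m_s\,d\mu=\int(\Delta_jk_i)(\Delta_jk_{i'})\prod_{l\ne i,i'}P_\sigma k_l\,d\mu=0,
$$

because $\int\prod_lk_l(\omega,x_l)\,d\mu=1$ for all records and $\Delta_j$ has total mass zero. The Cauchy–Schwarz inequality gives $\int|\partial_sm_s|\,d\mu\le(\sum_iI_{ij})^{1/2}\le1/4$. Hence $\int|m_1-m_{-1}|\,d\mu\le1/2$.

Now draw $\sigma$ uniformly from $\{\pm1\}^J$. Since $|\Delta_j\widehat\theta|\le d_j$, the last bound yields $\mathbb E[\sigma_j\Delta_j\widehat\theta]\le d_j/4$. The risk of $\theta$ is $-\sum_j\sigma_j\Delta_j\theta$. The learner's expected risk is therefore at least $-\frac14\sum_jd_j$, while the optimal risk is at most $-\frac12\sum_jd_j$. ∎

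We apply this proposition by moving mass between nearest neighbors. Such pairs were used in [20] to find copies of $\ell_1$ in transportation cost spaces.

**Theorem 1.** For every compact metric space, every $n\ge1$, and every $\varepsilon>0$,

$$
R_n^{L}\ge c\,(\eta_n+\phi_n).
$$

*Proof.* We first show $R_n^L\ge c\phi_n$. Assume $\phi_n>0$ and take $h=\phi_n/2$. By (1), $\Pi(h)\ge n\varepsilon^2h^2$. Let $S$ attain $\Pi(h)$, and join two of its points by an edge when their distance is at most $2r$.

While edges remain, remove a vertex of maximum degree together with its neighbors, and call the removed set a *cluster*. A cluster $G$ has diameter at most $4r$, and its removal deletes at most $|G|^2$ edges. Therefore $\sum_G|G|^2\ge\Pi(h)/2$.

For every clustered point, fix a nearest neighbor in $S$. Color the points of $S$ red or blue, independently and uniformly. Call a clustered point a *source* if it is red and its nearest neighbor is blue. A cluster $G$ contains $|G|/4$ sources in expectation. By Jensen's inequality, some coloring satisfies

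$$
A:=\sum_G(\text{number of sources in }G)^2\ge\Pi(h)/32.
$$

Fix this coloring. Let $a_j$ be the sources, let $b_j$ be their nearest neighbors, and set $s_j:=\rho(a_j,b_j)\in(h,2r]$. No $b_j$ is a source. Let $n_j$ be the number of sources in the cluster of $a_j$, so that $\sum_jn_j=A$. For a constant $\beta\in(0,1)$, set

$$
P_0:=\sum_j\frac{n_j}{2A}(\delta_{a_j}+\delta_{b_j}),\qquad
\Delta_j:=\frac{\beta h}{s_j}\,\frac{n_j}{2A}(\delta_{a_j}-\delta_{b_j}).
$$

Every $P_\sigma$ is a probability distribution, and $d_j=\beta hn_j/(2A)$. The function equal to $\sigma_js_j/2$ at $a_j$ and to zero elsewhere on $S$ is 1-Lipschitz, since every other point of $S$ is at distance at least $s_j$ from $a_j$. This verifies the first condition of Proposition 1.

The pairs whose sources lie in the cluster of $a_j$ carry mass $n_j^2/A$, all within $6r$ of $a_j$. Privacy and the inequality $e^u-1\le4u$ on $[0,2]$ give

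$$
P_\sigma k_i\ge e^{-6}\frac{n_j^2}{A}\,k_i(\omega,a_j),\qquad
|\Delta_jk_i|\le4\varepsilon d_j\,k_i(\omega,a_j).
$$

Since $k_i(\omega,a_j)\prod_{l\ne i}P_\sigma k_l$ integrates to one,

$$
I_{ij}\le\frac{4e^6\beta^2\varepsilon^2h^2}{A}\le\frac{128e^6\beta^2}{n}.
$$

The second condition thus holds for a small universal $\beta$, and $R_n^L\ge\beta h/8$.

It remains to show $R_n^L\ge c\eta_n$, which is a standard argument that does not use privacy. With independent uniform signs $\sigma_j$, define

$$
\Gamma(m):=\max_{a_1,b_1,\dots,a_m,b_m\in\mathcal X}\mathbb E\sup_{f\in\mathbb L}\sum_{j=1}^m\sigma_j\big(f(a_j)-f(b_j)\big).
$$

This is nondecreasing in $m$, and symmetrization gives $\Gamma(n)\ge n\eta_n$. A sum of four signs has mean absolute value $3/2$. Repeating each pair four times and using Jensen's inequality therefore gives $\Gamma(4n)\ge\frac32\Gamma(n)$.

Take pairs attaining $\Gamma(4n)$. Generate a record by drawing $j$ uniformly and returning $a_j$ if $\sigma_j=1$ and $b_j$ otherwise. Its law has the form $P_0+\frac1{8n}\sum_j\sigma_j(\delta_{a_j}-\delta_{b_j})$. For the loss in Proposition 1, the expected optimal risk is $-\Gamma(4n)/(8n)$.

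Reveal the sampled indices and their signs to the learner. The indices are independent of $\sigma$, there are at most $n$ of them, and the unrevealed signs contribute zero in expectation. The learner's expected risk is thus at least $-\Gamma(n)/(8n)$. Hence $R_n^L\ge\Gamma(n)/(16n)\ge\eta_n/16$. ∎

### 3.3 Decomposition of Lipschitz Functions

In this subsection, $\mathcal Y$ is an arbitrary compact metric space with an $h$-net $S$ of $N$ points, and $\mathbb F$ refers to functions on $\mathcal Y$.

We index scales by numbers of neighbors rather than by distances, as is done for metric embeddings in [21]. The construction uses the density nets of [22] and Whitney-type weights in the spirit of [23].

**Proposition 2.** There are linear operators $D_0,\dots,D_T$ such that $D_t$ has rank at most $2\cdot4^{-t}N$ and, for all $f\in\mathbb F$,

$$
\Big\|f-\sum_{t=0}^TD_tf\Big\|_\infty\le15h,\qquad \frac{D_tf}{1000\cdot2^t}\in\mathbb F.
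$$

*Proof.* Let $T$ be the largest integer with $4^T\le N$. For $0\le t\le T$, let $s_t(x)$ be the distance from $x$ to its $4^t$-th nearest point of $S$. These functions are 1-Lipschitz and nondecreasing in $t$, and $s_0\le h$.

*Step 1: approximation at one level.* Scan $S$ in increasing order of $s_t$. Keep $y$ if the set $\{y'\in S:\rho(y,y')\le s_t(y)\}$ is disjoint from the corresponding sets of the points already kept. The resulting set $S_t$ has at most $4^{-t}N$ points. Every $y\in S$ has a point $p_t(y)\in S_t$ with $\rho(y,p_t(y))\le2s_t(y)$.

Set $w_t(x):=\max\{s_t(x),2h\}$ and define

$$
b_y(x):=\big(w_t(x)-\rho(x,y)\big)_+,\qquad
U_tf(x):=\sum_{y\in S}\frac{b_y(x)^2}{\|b(x)\|_2^2}\,f(p_t(y)).
$$

Since $S$ is an $h$-net, $\|b(x)\|_2\ge w_t(x)/2$. If $b_y(x)>0$, then $s_t(y)\le2w_t(x)$, and so $\rho(x,p_t(y))\le5w_t(x)$. Consequently,

$$
|U_tf-f|\le5w_t. \tag{4}
$$

*Step 2: regularity where the net is not crowded.* Let $\Omega_t:=\{s_{t+1}\ge2h\}$ for $t<T$, and let $\Omega_T:=\mathcal Y$. These sets increase with $t$. For $x\in\Omega_t$, the vector $b(x)$ has fewer than $4^{t+1}$ nonzero entries. We claim that

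$$
U_tf\text{ is }(288\cdot2^t)\text{-Lipschitz on }\Omega_t. \tag{5}
$$

Take $x,x'\in\Omega_t$ with $w:=w_t(x)\ge w_t(x')$, and put $\varrho:=\rho(x,x')$. If $\varrho\ge w$, then (4) gives $|U_tf(x)-U_tf(x')|\le11\varrho$.

Suppose $\varrho<w$. Each $b_y$ is 2-Lipschitz, so $\|b(x)-b(x')\|_2\le6\cdot2^t\varrho$. Let $u,u'$ be the Euclidean normalizations of $b(x),b(x')$. Then

$$
\sum_y|u_y^2-u_y'^2|\le2\|u-u'\|_2\le\frac{4\|b(x)-b(x')\|_2}{\|b(x)\|_2}\le\frac{48\cdot2^t\varrho}{w}.
$$

Both weight vectors sum to one, and $|f(p_t(y))-f(x)|\le6w$ whenever either weight of $y$ is nonzero. This proves (5).

*Step 3: joining the levels.* Put $h_t:=(2+2^{-t})h$. For $t<T$, let

$$
\chi_t:=\min\Big\{1,\Big(\frac{s_{t+1}-h_{t+1}}{h_t-h_{t+1}}\Big)_+\Big\},
$$

which is $(2^{t+1}/h)$-Lipschitz. Set $\chi_T:=1$ and $U_{T+1}:=0$, and define

$$
D_t:=\chi_t\,(U_t-U_{t+1}).
$$

The rank bound follows from $|S_t|\le4^{-t}N$, and $\|D_tf\|_\infty\le2r$. For $t<T$, the choice of thresholds ensures that

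$$
\begin{aligned}
\chi_t(x)>0&\ \Longrightarrow\ x\in\Omega_t\ \text{ and }\ \chi_{t+1}(x)=1,\\
\chi_t(x)<1&\ \Longrightarrow\ w_{t+1}(x)\le3h.
\end{aligned} \tag{6}
$$

Fix $x$, and let $\tau$ be the first index with $\chi_\tau(x)>0$. By (6), the sum telescopes:

$$
\sum_tD_tf(x)=\chi_\tau(x)U_\tau f(x)+(1-\chi_\tau(x))U_{\tau+1}f(x).
$$

We have $w_\tau(x)\le3h$, because either $\tau=0$ or $\chi_{\tau-1}(x)=0$. If the second coefficient is nonzero, then $\tau<T$ and $w_{\tau+1}(x)\le3h$. The error bound $15h$ now follows from (4).

*Step 4: regularity of the components.* For $t=T$, the Lipschitz bound is (5). For $t<T$, let $G:=(U_t-U_{t+1})f$. Then $|G|\le10w_{t+1}$ everywhere, and $G$ is $(864\cdot2^t)$-Lipschitz on $\Omega_t$. Take $x,x'$ at distance $\varrho$ with $\chi_t(x')\le\chi_t(x)$.

If $\chi_t(x')>0$, both points lie in $\Omega_t$, and

$$
D_tf(x)-D_tf(x')=\chi_t(x)\big(G(x)-G(x')\big)+\big(\chi_t(x)-\chi_t(x')\big)G(x').
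$$

The last term vanishes unless $\chi_t(x')<1$, in which case $|G(x')|\le30h$. The difference is therefore at most $924\cdot2^t\varrho$ in absolute value.

If $\chi_t(x')=0$, then $D_tf(x')=0$ and $|G(x)|\le30h+10\varrho$. Since $\chi_t(x)\le\min\{1,2^{t+1}\varrho/h\}$, we get $|D_tf(x)|\le70\cdot2^t\varrho$. ∎

Next, we turn this decomposition into one random Lipschitz query from which all functions in $\mathbb F$ can be recovered. This plays the role of the factorizations used for ordinary local privacy in [24].

We need the Kiefer–Wolfowitz theorem [25]: *if a compact set $\mathcal K$ spans $\mathbb R^k$, there is a finitely supported random $q\in\mathcal K$ such that $\Sigma:=\mathbb E\,qq^\top$ is invertible and $u^\top\Sigma^{-1}u\le k$ for all $u\in\mathcal K$.*

**Proposition 3.** There are a Euclidean space $H$, a linear map $a$ from the Lipschitz functions on $\mathcal Y$ to $H$, and a finitely supported random pair $(q,v)\in\mathbb F\times H$ such that, for all $f\in\mathbb F$ and $x\in\mathcal Y$,

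$$
\big|f(x)-\mathbb E[q(x)\langle v,a(f)\rangle]\big|\le15h,\qquad
\|a(f)\|^2\le CN,\qquad \mathbb E\|v\|^2\le CN.
$$

*Proof.* Let $V_t$ be the span of $D_t\mathbb F$, so that $\dim V_t\le2\cdot4^{-t}N$. By Proposition 2, the compact set $V_t\cap\mathbb F$ spans $V_t$. Apply the Kiefer–Wolfowitz theorem to obtain a random $q_t\in V_t\cap\mathbb F$, and give $V_t$ the inner product defined by $\Sigma^{-1}$. If $V_t=\{0\}$, take $q_t=0$. Then

$$
\mathbb E[\langle q_t,u\rangle q_t]=u\ \ \text{on }V_t,\qquad
\|u\|^2\le\dim V_t\ \ \text{on }V_t\cap\mathbb F.
$$

In particular, $\|D_tf\|^2\le2\cdot10^6N$ for $f\in\mathbb F$.

Set $H:=\bigoplus_tV_t$ and $a(f):=(2^{-t/4}D_tf)_t$, which gives $\|a(f)\|^2\le CN$. Draw a level $t$ with probability $\pi_t$ proportional to $2^{-t}$, so that $\pi_t\ge2^{-t-1}$. Let $q:=q_t$, and let $v$ equal $2^{t/4}q_t/\pi_t$ in component $t$ and zero elsewhere. Then $\mathbb E[q(x)\langle v,a(f)\rangle]=\sum_tD_tf(x)$, and

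$$
\mathbb E\|v\|^2\le\sum_t\frac{2^{t/2}\dim V_t}{\pi_t}\le4N\sum_t2^{-t/2}. \qquad∎
$$

### 3.4 An Optimal Mechanism

In our mechanism, each user reports a noisy center and then answers, with one noisy bit, a random query about the surroundings of that center.

**Theorem 2.** For every compact metric space, every $n\ge1$, and every $\varepsilon>0$,

$$
R_n\le C\lambda^3(\eta_n+\phi_n).
$$

If $\mathcal X$ has radius at most $1/\varepsilon$, then $R_n\le C\phi_n$. Both bounds hold with non-interactive protocols in which all users apply the same mechanism.

*Proof.* Fix $h\in(0,2r]$.

*Step 1: the noisy center.* We use the exponential mechanism [26],

$$
K(z|x):=\frac{e^{-\rho(x,z)/(4r)}}{\sum_{z'\in\mathcal Z}e^{-\rho(x,z')/(4r)}},\qquad z\in\mathcal Z.
$$

The function $\log K(z|\cdot)$ is $(\varepsilon/2)$-Lipschitz, and the denominator lies in $[e^{-1/4},\lambda]$. Set $\gamma:=2+8\log\lambda\le8\lambda$. Then

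$$
K(z|x)\ge\frac1{2\lambda}\ \text{ if }\rho(x,z)\le2r,\qquad
\sum_zK(z|x)\rho(x,z)\le\gamma r. \tag{7}
$$

The second bound follows from Jensen's inequality and $\sum_zK(z|x)e^{\rho(x,z)/(8r)}\le e^{1/4}\lambda$.

Write $Kf(x):=\sum_zK(z|x)f(z)$. We claim that

$$
\frac{f-Kf}{2\gamma}\in\mathbb F\qquad\text{for all }f\in\mathbb L. \tag{8}
$$

Indeed, (7) gives $|f-Kf|\le\gamma r$, which also proves the Lipschitz bound for points at distance at least $r$. If $\varrho=\rho(x,x')<r$, then $|K(z|x')-K(z|x)|\le\varepsilon\varrho K(z|x)$, and

$$
|Kf(x')-Kf(x)|=\Big|\sum_z\big(K(z|x')-K(z|x)\big)\big(f(z)-f(x)\big)\Big|\le\gamma\varrho.
$$

Since $1+\gamma\le2\gamma$, (8) follows.

*Step 2: the noisy bit.* Enumerate the centers as $z_1,\dots,z_M$. Set $\Psi_0:=0$ and

$$
\Psi_j(x):=\max_{l\le j}\min\{1,(2-\rho(x,z_l)/r)_+\},\qquad \psi_{z_j}:=\Psi_j-\Psi_{j-1}.
$$

The functions $\psi_z$ are nonnegative, $2\varepsilon$-Lipschitz, and sum to one. Each vanishes outside the closed ball $\mathcal Y_z$ of radius $2r$ about $z$.

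Apply Proposition 3 to each $\mathcal Y_z$ with a $2h$-net, of size $N_z$. Denote the resulting linear map by $a_z$, and extend every query $q$ to a member of $\mathbb F$ on $\mathcal X$. Define

$$
u_{z,q}(x):=\psi_z(x)\,\min\{1/K(z|x),\,2\lambda\}\,q(x).
$$

The three factors are bounded by $1,2\lambda,r$, and have Lipschitz constants at most $2\varepsilon,\lambda\varepsilon,1$. Thus $|u_{z,q}|\le2\lambda r$, and $u_{z,q}$ is $7\lambda$-Lipschitz. By (7),

$$
K(z|x)\,u_{z,q}(x)=\psi_z(x)\,q(x). \tag{9}
$$

User $i$ draws $Z_i\sim K(\cdot|X_i)$ and draws $(q_i,v_i)$ from the distribution attached to $\mathcal Y_{Z_i}$. The user reports these together with a bit $B_i\in\{\pm1\}$ whose conditional probabilities are

$$
\frac12\Big(1\pm\frac{u_{Z_i,q_i}(X_i)}{16\lambda r}\Big).
$$

The logarithm of either probability is Lipschitz in $X_i$ with constant at most $(7\varepsilon/16)/(7/8)=\varepsilon/2$. The complete report is therefore $\varepsilon$-metric-private.

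*Step 3: estimation.* For $f\in\mathbb L$, define

$$
\widehat Lf:=\frac1n\sum_if(Z_i)+\frac{16\lambda r}n\sum_iB_i\big\langle v_i,\,a_{Z_i}(f-Kf)\big\rangle. \tag{10}
$$

Let $\widehat P$ minimize $\sup_{f\in\mathbb L}|Qf-\widehat Lf|$ over probability distributions $Q$. Then

$$
W(\widehat P,P)\le2\sup_{f\in\mathbb L}|\widehat Lf-Pf|.
$$

The first term of (10) has mean $P(Kf)$. Its expected uniform deviation is at most $\eta_n$, and is zero if $M=1$.

Put $g:=f-Kf$. By (9), the second term has mean

$$
\int\sum_z\psi_z(x)\,\mathbb E_z\big[q(x)\langle v,a_z(g)\rangle\big]\,P(dx),
$$

where $\mathbb E_z$ refers to the pair attached to $\mathcal Y_z$. By (8) and Proposition 3, this is within $60\gamma h$ of $Pg$.

To bound the deviation of the second term, let $\nu_z:=\Pr(Z_1=z)$. For each $z$, the vectors $\mathbf 1\{Z_i=z\}B_iv_i$ are independent and have second moment at most $C\nu_zN_z$. Also $\|a_z(g)\|\le C\gamma\sqrt{N_z}$ uniformly in $f$. The expected uniform deviation is thus at most

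$$
C\gamma\lambda r\sum_zN_z\sqrt{\nu_z/n}\le C\gamma\lambda r\Big(\frac1n\sum_zN_z^2\Big)^{1/2}.
$$

*Step 4: counting pairs.* Let $S$ be an $h$-net of $\mathcal X$. Assign each of its points to a nearest center, and let $n_z$ be the number assigned to $z$. Points with the same center are within $2r$ of each other, so $\sum_zn_z(n_z-1)\le\Pi(h)$.

Mapping a $2h$-separated subset of $\mathcal Y_z$ to nearest points of $S$ is injective. The images are assigned to centers within $2r+h+r\le5r$ of $z$. By (2), there are at most $2\lambda$ such centers. The Cauchy–Schwarz inequality gives

$$
\sum_zN_z^2\le4\lambda^2\sum_zn_z^2\le4\lambda^2\big(2\Pi(h)+M\big).
$$

Altogether,

$$
R_n\le2\eta_n\mathbf 1\{M\ge2\}+C\lambda^3\Big(h+r\sqrt{\Pi(h)/n}+r\sqrt{M/n}\Big). \tag{11}
$$

*Step 5: the last term of (11).* Suppose $M=1$, so that $\lambda=1$. If $\Pi(h)\ge1$, the last term is absorbed by the preceding one. If $\Pi(h)=0$, then $S$ is a single point, and the Dirac mass there has error at most $h$. Taking the infimum over $h$ gives $R_n\le C\phi_n$.

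Suppose $M\ge2$. Under the uniform distribution on $\mathcal Z$, the centered count $\xi$ of any one center has variance $s^2\ge n/(2M)$ and fourth moment at most $s^2+3s^4$. Hölder's inequality gives $\mathbb E|\xi|\ge\min\{s,s^2\}/2$. On $\mathcal Z$, the Wasserstein distance is at least $r$ times the total variation distance. Hence

$$
\eta_n\ge\frac{rM}{2n}\,\mathbb E|\xi|\ge\frac r8\min\big\{1,\sqrt{M/n}\big\}.
$$

For $M\le n$, this absorbs the last term of (11), and we take the infimum over $h$. For $M>n$, we use the empirical distribution of the $Z_i$ instead. By the triangle inequality, as in [9], its expected error is at most $\eta_n+\gamma r\le(1+8\gamma)\eta_n$. ∎

Combining the two theorems determines the minimax risks.

**Corollary 1.** The following statements hold for all $n\ge1$ and $\varepsilon>0$.

1. If $\mathcal X$ has radius at most $1/\varepsilon$, then, with universal constants,
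$$
R_n\asymp R_n^L\asymp\inf_{h>0}\Big\{h+\frac{N(h)-1}{\varepsilon\sqrt n}\Big\}.
$$
2. If $\mathcal X$ is $\kappa$-doubling, then $R_n\asymp R_n^L\asymp\eta_n+\phi_n$, with constants depending only on $\kappa$.

*Proof.* Apply (3) and Theorems 1 and 2. In the first case, all distances are at most $2r$, so $\Pi(h)=N(h)(N(h)-1)$. This lies between $(N(h)-1)^2$ and $2(N(h)-1)^2$. In the second case, $\lambda$ is bounded in terms of $\kappa$. ∎

In both cases, neither interaction nor advance knowledge of the loss improves the worst-case rate.

**Remark 1 (Sample Complexity).** In the first case, error $\alpha$ requires $c\,(N(C\alpha)-1)^2/(\varepsilon\alpha)^2$ users, and $C\,(N(c\alpha)-1)^2/(\varepsilon\alpha)^2$ users suffice. The known law for equidistant points [12], [13] thus extends to every compact metric space, with the packing number in place of the alphabet size and no logarithmic loss.

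**Remark 2 (Dependence on $\lambda$).** Some dependence on $\lambda$ in Theorem 2 is necessary. Take an even number $N$ of points at mutual distance one, with $\varepsilon=3$ and $n\ge N^2$. Then $\phi_n=0$ and $\eta_n\le\sqrt{N/n}$. Pair the points, let $P_0$ be uniform, and set $\Delta_j=cn^{-1/2}(\delta_{a_j}-\delta_{b_j})$. Privacy gives $I_{ij}\le e^9c^2/n$, so Proposition 1 yields a lower bound of order $N/\sqrt n$.

## 4 Euclidean Data and the Laplace Mechanism

In this section, we evaluate the rate in $d$ dimensions and compare it with that of the standard mechanism.

**Corollary 2.** On the unit ball of any norm on $\mathbb R^d$, for $\varepsilon\le1$,

$$
R_n\asymp\min\big\{1,(n\varepsilon^2)^{-1/(2d+2)}\big\},
$$

with constants independent of the dimension and the norm. On the Euclidean cube $[0,1]^d$, for $\varepsilon\ge1$,

$$
R_n\asymp\eta_n+\frac1\varepsilon\min\Big\{1,\Big(\frac{\varepsilon^d}{n}\Big)^{1/(2d+2)}\Big\}, \tag{12}
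$$

with constants depending only on $d$.

*Proof.* For the ball, volume comparison gives $h^{-d}\le N(h)\le(3/h)^d$ for $h\le1$, and $N(2)=1$. Let $h_0$ be the claimed rate. In Corollary 1, every $h<h_0/2$ makes the second term at least $h_0$. For the upper bound, take $h=3h_0$ if $h_0\le1/3$, and $h=2$ otherwise.

For the cube, volume comparison gives $\Pi(h)\le Ch^{-d}(\varepsilon h)^{-d}$ for $h\le2/\varepsilon$. A regular grid gives the reverse inequality, up to a constant, for $h\le c/\varepsilon$. Substituting in (1) and using Corollary 1 proves (12). ∎

On the cube, $\eta_n$ is at most of order $n^{-1/2}$ for $d=1$, $n^{-1/2}\log n$ for $d=2$, and $n^{-1/d}$ for $d\ge3$ [27]. For fixed $\varepsilon$, the optimal rate is therefore $n^{-1/(2d+2)}$. The next theorem, proved by the usual perturbation method for deconvolution [10], shows that the Laplace mechanism does not attain it.

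**Theorem 3.** Let $\mathcal X=[0,1]^d$ and $\varepsilon\ge1$. Suppose that each user reports $X_i$ plus independent noise with density proportional to $e^{-\varepsilon\|w\|_2}$. Then every estimator satisfies

$$
\sup_P\mathbb E\,W(\widehat P,P)\ge\frac{c_d}\varepsilon\min\Big\{1,\Big(\frac{\varepsilon^d}{n}\Big)^{1/(3d+2)}\Big\}.
$$

*Proof.* Constants in this proof depend on $d$. Divide the cube into subcubes of side $h\le1/\varepsilon$, with midpoints $x_j$. Put $m:=d+2$ and $\tau:=h/(4m)$, and let $x_{jl}:=x_j+l\tau e_1$ for $0\le l\le m$. Define

$$
P_0:=\frac{h^d}{2^m}\sum_{j,l}\binom ml\delta_{x_{jl}},\qquad
\Delta_j:=\frac{h^d}{2^m}\sum_l(-1)^l\binom ml\delta_{x_{jl}}.
$$

An $m$-th difference with step $\tau$ of a function in $\mathbb L$ is at most $2^{m-1}\tau$, so $d_j\le h^d\tau/2$. The points $x_{jl}$ are at least $\tau$ apart, so $f(x_{jl}):=\sigma_j(-1)^l\tau/2$ is 1-Lipschitz. It shows that $d_j=h^d\tau/2$ and verifies the first condition of Proposition 1.

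One report has density $k(\omega,x)=C\varepsilon^de^{-\varepsilon\|\omega-x\|}$. Write $y:=\|\omega-x_j\|$. Every $P_\sigma$ gives mass $h^d$ to each subcube, and hence mass at least $c\varepsilon^{-d}$ to points within $C/\varepsilon$ of $x_j$. Therefore $P_\sigma k\ge ce^{-\varepsilon y}$. We claim that

$$
|\Delta_jk|\le C(\varepsilon h)^{d+1}(1+y/h)^{-(d+1)}e^{-\varepsilon y/2}.
$$

For $y\le h$, this holds because $k(\omega,\cdot)$ is $C\varepsilon^{d+1}$-Lipschitz. For $y>h$, bound the $m$-th difference by $\tau^m$ times the largest $m$-th derivative along the segment. There $w=\omega-x$ satisfies $\|w\|\ge y-h/4$, and

$$
\big|\partial_1^me^{-\varepsilon\|w\|}\big|\le C\sum_{l=1}^m\varepsilon^l\|w\|^{l-m}e^{-\varepsilon\|w\|}\le C\varepsilon\|w\|^{1-m}e^{-\varepsilon\|w\|/2}.
$$

This proves the claim. Since the reports are independent,

$$
I_{ij}=\int_{\mathbb R^d}\frac{(\Delta_jk)^2}{P_\sigma k}\,d\omega\le C\varepsilon^{2d+2}h^{3d+2}.
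$$

Choose $h$, with $1/h$ an integer, within a factor of two of $c\,\varepsilon^{-1}\min\{1,(\varepsilon^d/n)^{1/(3d+2)}\}$ for a small $c$. Then $I_{ij}\le1/(16n)$, and Proposition 1 gives excess risk at least $\tau/8$. By the argument for (3), every estimator has Wasserstein risk at least $\tau/16$. ∎

**Remark 3 (Location Data).** In the plane, with $\varepsilon$ fixed, error $\alpha$ requires order $\alpha^{-8}$ users under the planar Laplace mechanism, whatever reconstruction method is applied. The optimal number is of order $\alpha^{-6}$. On the line, the rate improves from $n^{-1/5}$ to $n^{-1/4}$. By (7), the optimal mechanism still reveals each location with mean displacement $O(1/\varepsilon)$. If the queries are drawn from public randomness, each user sends only this noisy location and one bit.

## 5 Conclusions

We determined the minimax risk of learning a distribution, and of learning with Lipschitz losses, under local metric privacy. The characterization has universal constants on every compact space of radius at most $1/\varepsilon$, and holds at all privacy levels on doubling spaces. One round of communication attains it, whereas the Laplace mechanism has a worse exponent in every dimension. Our results are statistical: we have not shown that the query distributions can be computed efficiently. That question remains open, as does the rate on spaces that grow rapidly above the privacy radius.
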